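# Making Sincere Voting the Only Equilibrium under Coarse and Dispersed Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leung, Lui and Pass circumvented the Gibbard–Satterthwaite theorem in large elections by giving voters coarse i.i.d. beliefs. This makes sincere voting an equilibrium, but we show that their plurality rule can have another equilibrium with a different winner. We prove that unwanted equilibria can be removed without changing the ballot. Fix any number $m\ge3$ of candidates. Every rule that depends only on vote shares can be approximated by an anonymous randomized ranked-ballot rule for which sincere voting is the *unique* Bayes–Nash equilibrium. With $\mathrm{poly}(1/\alpha)$ or more voters, one rule works for all $\alpha$-coarse full-support i.i.d. priors whose utilities are $\alpha$-coarse and have density at most $1/\alpha$. Under similar conditions on utilities and support, the result extends to all independent priors outside a small exceptional set, including complete information. Some exceptional set is necessary: a nearly unanimous anonymous rule whose equilibria are nearly sincere for all full-support i.i.d. priors of bounded density is close, in expectation, to random dictatorship.

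## 1 Introduction

The reason to want a strategy-proof voting rule is that we could then trust the ballots. With three or more candidates, the theorems of Gibbard and Satterthwaite [Gib73, Sat75, Gib77] leave only dictatorships, and lotteries over them, among Pareto efficient rules. McLennan [McL11] showed that anonymous rules gain nothing if voters are assumed to have i.i.d. beliefs.

Leung, Lui and Pass [LLP15] found a way out. Call a belief *$\alpha$-coarse* if its probabilities are multiples of a common number that is at least $\alpha$. They constructed good rules under which, given $\mathrm{poly}(1/\alpha)$ voters, nobody with an $\alpha$-coarse i.i.d. belief and $\alpha$-separated utilities wants to lie.

**Can the ballots now be trusted?** The coarse belief in that theorem concerns the other voters' *ballots*. Suppose that their *preferences* have a coarse distribution. If they vote sincerely, their ballots have the same distribution, so sincere voting is an equilibrium. If they vote strategically, their ballots need not be coarse, and they can land exactly where the rule is manipulable.

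This does happen. The repeated plurality elimination rule of [LLP15] has, under a simple coarse prior, an equilibrium in which a constant fraction of the voters lie and the winner changes (Proposition 15). Multiplicity of this kind is a basic difficulty in elections with three or more candidates [MW93].

Our main result removes all such equilibria, for any rule that one wishes to use. Say that $v$ *approximates* $f$ if, on every profile, with probability $1-n^{-\Omega(1)}$ it runs $f$ on vote shares within $n^{-\Omega(1)}$ of the true ones.

**Theorem 1 (Informal).** *Fix $m\ge3$ candidates and a rule $f$ that depends only on vote shares. Some anonymous randomized rule $v$ approximates $f$ and has the following property for all $\alpha$ and all $n\ge\mathrm{poly}(1/\alpha)$. Suppose that preferences are i.i.d. from an $\alpha$-coarse distribution with full support, and that utilities are $\alpha$-coarse with density at most $1/\alpha$. Then sincere voting is the only Bayes–Nash equilibrium of $v$.*

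Mixed and asymmetric equilibria are included. Each voter submits one ranking, there is no money, and $v$ does not depend on the prior. The rule $f$ may be plurality, Borda, instant runoff or a Condorcet method such as Copeland's.

**Beyond coarse i.i.d. priors.** The proof needs independence and three further properties of the prior. Two designated candidates must be *contested*, meaning that each is preferred to the other by some of the electorate. Preference intensities must be *dispersed*, as they are under a bounded density. Finally, the average distribution of orderings must avoid a thin exceptional set. Coarseness of beliefs serves only to secure the last property.

**Theorem 2 (Informal).** *Consider independent, not necessarily identical, priors that are contested and dispersed, and whose utility gaps are at least $e^{-\sqrt n}$. Complete information is allowed. For large $n$, sincere voting is the only equilibrium unless the average distribution of orderings lies in a set of measure $n^{-\Omega(1)}$. If one parameter of the rule is drawn publicly before the vote, each such prior avoids this set with probability $1-n^{-\Omega(1)}$.*

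The exceptional set cannot be emptied, even if we settle for approximate sincerity.

**Theorem 3 (Informal).** *Let $m\ge3$. Suppose that an anonymous rule almost always elects a candidate whom almost everyone ranks first. Suppose also that its equilibria are nearly sincere under every full-support i.i.d. prior of bounded density. Then, for i.i.d. ballots with no very rare ordering, its expected outcome is close to that of random dictatorship.*

### 1.1 Our Construction

We start by rounding the vote shares before applying $f$. A voter can then affect $f$ only when the share of some ballot is near a rounding threshold. The task is to ensure that no equilibrium lies there.

**Step 1: Localizing pivotal events.** The neighborhoods of the thresholds form a connected network of walls. We distort the vote shares slightly before rounding them, so that a voter's influence is negligible outside a collection of small, separated *pieces* of these walls. Each piece can then be treated on its own.

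**Step 2: Punishing on two scales.** As in [BP11, LLP15], we occasionally run a rule that strictly rewards sincerity. Ours splits the ballots into two *camps*, according to the order of the two designated candidates. Choosing the wrong camp costs far more than choosing the wrong ballot within a camp.

**Step 3: Adding spirals.** Around each piece we add a tiny, rapidly rotating perturbation to the outcome lottery. It acts on three ballots of one camp, usually the camp opposite the ballot whose share is near a threshold.

- Where its slope is small, nearly everyone in the undisturbed camp is sincere and almost nobody changes camp. The share in question is then close to its true value, which is not near a threshold.
- Where its slope is large, almost nobody wants to cast the middle one of the three ballots. But that ballot was chosen to have a substantial share on the piece.

The two scales of Step 2 make these ranges overlap, so no equilibrium lies on or near the piece.

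**Discussion.** Rotating a lottery requires a plane, and hence three candidates. Thus the third candidate, which creates the incentive to manipulate, also provides the means of removing bad equilibria.

Uniqueness has a cost in our construction. Pareto efficiency fails with probability $n^{-\Omega(1)}$, with a small exponent depending on $m$, whereas in [LLP15] that probability is exponentially small. Our rules need not be monotone or neutral. We make no claim about learning dynamics, or about correlated priors such as the mixtures of coarse beliefs allowed in [LLP15].

### 1.2 Other Related Work

Núñez and Pivato [NP19] approximate any voting rule by a randomized one under which sincerity is optimal in large populations, given suitable beliefs. Azevedo and Budish [AB19] study approximate incentives under full-support i.i.d. beliefs. To our knowledge, these results do not exclude insincere equilibria. The closest uniqueness result in voting is due to Laslier and Weibull [LW13]. For a jury with two alternatives, they show that a slightly randomized majority rule has sincere voting as its only equilibrium.

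Removing unwanted equilibria is the subject of implementation theory [Mas99, Jac91]. Its approximate ("virtual") version is very permissive [AS91, AM92, SV05], but its mechanisms ask for much more than a ranking, and in the Bayesian case they typically depend on the prior. With monetary transfers, direct mechanisms can suffice: see Ollár and Penta [OP17], and Whitmeyer [Whi26] for a known independent prior. We use neither extra messages, nor transfers, nor knowledge of the prior.

Fast spirals that change a derivative while barely changing the function come from Nash's embedding theorem [Nas54] and convex integration [Gro86]. Step 1 is in the spirit of Whitney's function that varies along a connected set of critical points [Whi35]. We prove what we need directly.

### 1.3 Outline of Paper

Section 2 sets up the model. Section 3 states the main theorem and constructs the rule. Section 4 gives the negative results. The proofs are in the appendices.

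## 2 Preliminaries

Let $\mathcal C$ be a set of $m\ge3$ candidates. Let $\mathcal P$ be the set of strict orderings of $\mathcal C$, also called *ballots*. Put $D=m!$ and $\Delta=\Delta(\mathcal P)\subset\mathbb R^{\mathcal P}$, and let $e_P$ be the unit vector of ballot $P$. All implied constants depend only on $m$. We write $|\cdot|$ for the maximum norm and use it for distances and diameters. A *direction* is a vector in $\mathbb R^{\mathcal C}$ with Euclidean length one and coordinate sum zero.

A *voting rule* is a map $v:\mathcal P^n\to\Delta(\mathcal C)$. It is *anonymous* if it depends only on the *vote shares* $\frac1n\sum_i e_{P_i}$. It is *$\epsilon$-Pareto efficient* if a candidate whom all ballots rank below one same rival wins with probability at most $\epsilon$.

A *target* is any function $f:\Delta\to\Delta(\mathcal C)$. It is Pareto efficient if $f(\psi)$ gives probability zero to every candidate dominated in this sense on the support of $\psi$.

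### 2.1 Priors and Equilibria

A *type* is a utility vector $u\in[0,1]^{\mathcal C}$ with distinct entries. Its *sincere ballot* $P(u)$ lists the candidates by decreasing utility. A type is *$t$-coarse* if any two of its entries differ by at least $t$.

A *prior* is a commonly known tuple $(\mu_1,\dots,\mu_n)$ of distributions from which the voters' types are drawn independently. Complete information is the case of point masses. Let $\bar\mu=\frac1n\sum_i\mu_i$. The *belief* $\phi\in\Delta$ of the prior is the distribution of $P(u)$ for $u\sim\bar\mu$. It is $\alpha$-coarse exactly when its entries have a common denominator $q\le1/\alpha$.

**Definition 4 (Equilibrium).** A strategy is a measurable map from types to $\Delta$. A strategy profile is an *equilibrium* if, for each $i$, $\mu_i$-almost every type casts only ballots that maximize her expected utility. We identify strategies that agree almost everywhere.

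Equilibria always exist [MW85]. The *ballot distribution* $\psi\in\Delta$ of a strategy profile is the expectation of its vote shares. Under sincere voting, $\psi=\phi$.

## 3 Large-Scale Voting with Only Sincere Equilibria

Fix two candidates $a,b$, and let $S$ be the set of ballots ranking $a$ above $b$. The *camps* are $S$ and $\mathcal P\setminus S$. Each has $D/2\ge3$ ballots.

Given an integer $K$ and an offset $\theta\in[\frac14,\frac34]$, define
$$Z=\{(j+\theta)/K: j\in\mathbb Z\},\qquad \omega=\frac1{32K^2}.$$
A vector $x\in\mathbb R^{\mathcal P}$ awards $\lceil Kx(P)-\theta\rceil$ *seats* to ballot $P$, so $Z$ is the set of rounding thresholds. If the seat numbers are nonnegative and not all zero, let $\mathrm{round}(x)\in\Delta$ be proportional to them.

**Definition 5.** A prior with belief $\phi$ is

- *$K$-contested* if both camps have probability at least $1/K$ under $\phi$;
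- *$K$-dispersed* if $\Pr_{u\sim\bar\mu}[\,|u\cdot s|\le K^{-4}]\le K^{-3}$ for every direction $s$;
- *$(K,\theta)$-clear* if every $\phi(P)$ is at distance at least $4\omega$ from $Z$. We then also call $\phi$ clear.

**Theorem 6 (Main theorem).** *For every $m\ge3$ there are integers $K_0$ and $c$ with the following property. For every target $f$, every integer $K\ge K_0$, every $\theta\in[\frac14,\frac34]$ and every $n\ge K^c$, there is an anonymous rule $v:\mathcal P^n\to\Delta(\mathcal C)$ such that:*

1. *Let the prior be $K$-contested, $K$-dispersed and $(K,\theta)$-clear. In every equilibrium, almost surely all voters with $e^{-\sqrt n}$-coarse types vote sincerely. If all types are almost surely $e^{-\sqrt n}$-coarse, then sincere voting is the unique equilibrium.*
2. *In every equilibrium under such a prior, the distribution of the winner is within total variation distance $3/K$ of $f(\mathrm{round}(\phi))$.*
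3. *On every profile, with vote shares $\psi$, the rule with probability $1-2/K$ runs $f$ on some $\psi'\in\Delta$ with $|\psi'-\psi|=O(1/K)$ and $\operatorname{supp}\psi'\subseteq\operatorname{supp}\psi$. In particular, $v$ is $(2/K)$-Pareto efficient if $f$ is Pareto efficient.*

Clearness holds in three situations.

**Lemma 7.**

1. *If $\theta=\frac12+\frac1{4K}$, then every belief within $4\omega$ of a $(1/K)$-coarse belief is clear.*
2. *For each $\theta$, the beliefs that are not clear form an $O(1/K)$ fraction of $\Delta$.*
3. *For each belief, a uniformly random $\theta\in[\frac14,\frac34]$ makes it clear with probability $1-O(1/K)$.*

**Corollary 8 (Coarse priors).** *For every target $f$ there are a polynomial $p$ and an anonymous rule $v$, defined for all $n$, that approximates $f$ and satisfies the following. Let $\mu$ be a distribution of types with density at most $1/\alpha$, whose belief $\phi$ is $\alpha$-coarse with $0<\phi(S)<1$. Let $n\ge p(1/\alpha)$.*

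1. *Under the i.i.d. prior $\mu$, conclusions 1 and 2 of Theorem 6 hold with $K=n^{\Omega(1)}$. If the types are $\alpha$-coarse, sincere voting is the unique equilibrium.*
2. *If the types are drawn from $\mu$ and then made public, then with probability $1-e^{-\Omega(\sqrt n)}$ sincere voting is the unique Nash equilibrium, pure or mixed.*

**Corollary 9 (Public coin).** *In Theorem 6, draw $\theta$ uniformly and announce it before the vote. For every $K$-contested, $K$-dispersed prior, conclusions 1 and 2 hold with probability $1-O(1/K)$.*

### 3.1 The Voting Rule

From now on $K_0$ is large enough to absorb implied constants.

**Smoothed rounding.** Let $\tilde f(x)=f(\mathrm{round}(x))$ where this is defined, and let $\tilde f(x)$ be the uniform lottery $U$ elsewhere. Let $\xi$ have a fixed smooth density supported in $[-1,1]^{\mathcal P}$, and put
$$F(x)=\mathbb E\,\tilde f(x+\omega\xi).$$
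Then $F$ is smooth, takes values in $\Delta(\mathcal C)$, and has $j$-th partial derivatives $O(\omega^{-j})$ for $j=1,2$. If all coordinates of $x$ are more than $\omega$ from $Z$, then $F$ equals the constant $\tilde f(x)$ near $x$.

**Localization.** The next lemma gives a map that is close to the identity, yet has a tiny derivative outside small separated sets.

**Lemma 10.** *There is $c_1=c_1(D)$ such that for every $\eta\in(0,\frac12]$ there are a smooth map $h:\mathbb R^D\to\mathbb R^D$, a number $g\in[\eta^{c_1},\eta]$, and a family of compact sets, called pieces, with these properties:*

1. *Everywhere, $|h(x)-x|\le\eta$, and the first and second partial derivatives of $h$ are bounded by $\eta^{-c_1}$.*
2. *Each piece has diameter at most $\eta$, and distinct pieces are at distance at least $g$.*
3. *Outside the pieces, the first partial derivatives of $h$ are bounded by $\eta$.*

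See Appendix B for the proof. Take $\eta=K^{-18}$ and let $W=F\circ h$.

Call a piece $X$ *active* if it contains a point $\psi_X\in\Delta$ with a coordinate $\psi_X(P_X)$ within $2\omega$ of $Z$. Fix such $\psi_X$ and $P_X$ for each of the finitely many active pieces. Then
$$|\partial_PW(\psi)|=O(K^{-16})\quad\text{for every }\psi\in\Delta\text{ outside the active pieces.}\tag{1}$$
Indeed, outside all pieces the chain rule gives $O(\eta/\omega)$. In an inactive piece, all coordinates of $h(\psi)$ are more than $\omega$ from $Z$, so the derivative vanishes.

**Punishment.** Let $\beta_P$ give the $j$-th candidate of $P$ probability $\frac{2(m-j)}{m(m-1)}$. This is the punishing lottery of [LLP15]. Let $d_P$ be the point mass on whichever of $a,b$ is higher in $P$, and put
$$B_P=(1-K^{-10})\,d_P+K^{-10}\beta_P.$$
Let $u$ be $t$-coarse and $Q\ne P(u)$. When $Q$ is sorted into $P(u)$ by adjacent swaps, each swap raises the expected utility of $\beta$ by at least $t/m^2$. Hence
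$$u\cdot(B_{P(u)}-B_Q)\ \ge\ \begin{cases}K^{-10}\,t/m^2&\text{always},\\ t/2&\text{if $Q$ and $P(u)$ are in different camps}.\end{cases}\tag{2}$$

**Spirals.** Let $X$ be active, and let $T_X$ be the camp that does not contain $P_X$. Choose a ballot $R_X$ with
$$\psi_X(R_X)\ge\frac1{DK},\qquad\text{and with } R_X\in T_X\text{ if }\psi_X(T_X)\ge\frac1{2K}.\tag{3}$$
This is possible by the pigeonhole principle. Choose two further ballots $Q_X^+\neq Q_X^-$ in the camp of $R_X$, and put $\ell_X(x)=x(Q_X^+)-x(Q_X^-)$.

Let $X^+$ be the closed $g/3$-neighborhood of $X$. These sets are disjoint, and each point of $X^+$ is within $2\eta$ of $\psi_X$. Set
$$M=1+K^6\max_{\psi\in\Delta,\,P}|\partial_PW(\psi)|,\qquad \lambda=K^{15}M/g.$$
By mollifying an indicator function, choose a smooth $A_X:\mathbb R^{\mathcal P}\to[0,M]$ that equals $M$ on $X$, is supported in $X^+$, and has $j$-th partial derivatives $O(M/g^j)$ for $j=1,2$. Since $m\ge3$, there are orthogonal directions $s_1,s_2$. Define
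$$\Theta(x)=\sum_{X\text{ active}}\frac{A_X(x)}{\lambda}\Big(\sin(\lambda\ell_X(x))\,s_1-\cos(\lambda\ell_X(x))\,s_2\Big).$$
The coordinates of $\Theta$ sum to zero and $|\Theta|\le K^{-15}$, so $U+\Theta$ is a lottery.

**The rule.** On a profile with vote shares $x$, the rule $v$ outputs the lottery
$$V(x)=\Big(1-\frac2K\Big)W(x)+\frac1K\sum_Px(P)B_P+\frac1K\big(U+\Theta(x)\big).$$
This formula defines a smooth function on all of $\mathbb R^{\mathcal P}$. Since $1/\omega$, $1/\eta$, $1/g$, $M$ and $\lambda$ are all $K^{O(1)}$, its second partial derivatives are bounded by $K^{c_2}$ for an integer $c_2=c_2(m)$. We take $c=2c_2+32$.

### 3.2 Excluding Insincere Equilibria

Incentives are governed by the vectors
$$J_P(\psi)=K\,\partial_PV(\psi)=B_P+\partial_P\Theta(\psi)+(K-2)\,\partial_PW(\psi).$$

**Lemma 11.** *Consider any prior and any strategy profile, with ballot distribution $\psi$. Let $w_{i,P}$ be the distribution of the winner when voter $i$ casts $P$. For all $i,P,Q$,*
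$$nK\,(w_{i,P}-w_{i,Q})=J_P(\psi)-J_Q(\psi)+O(K^{-15}).$$

**Lemma 12.** *Under a $K$-contested, $K$-dispersed, $(K,\theta)$-clear prior, the ballot distribution of an equilibrium lies in none of the sets $X^+$.*

Outside these sets, the punishment outweighs all other incentives, and Theorem 6 follows. The proofs are in Appendix C.

## 4 Impossibility of Only Sincere Equilibria under All Priors

For an anonymous rule $v$, let $\bar v(\psi)$ be the distribution of the winner when the ballots are i.i.d. from $\psi$. Let $\mathrm{top}(\psi)\in\Delta(\mathcal C)$ be the distribution of first choices under $\psi$. Random dictatorship has $\bar v=\mathrm{top}$.

**Theorem 13.** *Let $m\ge3$, $0<\delta\le\frac1{2D}$ and $\epsilon\ge0$. Let $v$ be an anonymous rule for any number of voters. Suppose that:*

- *(a) under every i.i.d. prior with density at most $2D$ and with $\min_P\phi(P)\ge\frac\delta{2D}$, in every symmetric equilibrium a voter is insincere with probability at most $\delta^{m+1}$;*
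- *(b) $\bar v_x(\psi)\ge1-\epsilon$ whenever $\mathrm{top}_x(\psi)\ge1-D\delta$.*

*Then $|\bar v(\psi)-\mathrm{top}(\psi)|=O(\delta+\epsilon)$ whenever $\min_P\psi(P)\ge\delta$.*

For large $K$, the priors in (a) are contested and dispersed. So clearness cannot be dropped from Theorem 6 when $f$ is, for example, plurality.

The proof, in Appendix D, uses a connectedness argument to turn (a) into incentive constraints at every $\psi$ away from the boundary. It then follows Gibbard's proof [Gib77] with error terms, as [LLP15] do.

Dispersion cannot be dropped either, if every target is to be covered.

**Proposition 14.** *Let $\psi_0\in\Delta$ be uniform. Let $v$ be anonymous, with $\bar v_a(\psi_0)\ge0.9$ and with $\bar v_b(\psi)\ge0.9$ whenever $|\psi-\psi_0|=\frac1{2D}$. Let $u$ be a type with $u(a)=1$ and $u(b)=0$. Every i.i.d. prior giving $u$ probability at least $1-\frac1{2D}$ has an equilibrium in which each voter is insincere with probability at least $2/3$.*

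Such a prior can be coarse and have full support. For large $n$, the hypothesis holds for any rule approximating the target that elects $a$ within distance $\frac1{4D}$ of $\psi_0$ and $b$ elsewhere.

Finally, consider the plurality rule of [LLP15], with parameter $0<\delta<\frac12$. It repeatedly discards the candidates who trail the leader by more than $n^{1/2+\delta}$ first places, and runs plurality on the survivors. With probability $q=e^{-Cn^{2\delta}}$, for a constant $C>0$, it instead draws from $\beta_P$ for the ballot $P$ of a random voter.

**Proposition 15.** *For three candidates $a,b,c$, there is an i.i.d. prior with bounded density, $\frac1{20}$-coarse belief and $\frac1{20}$-coarse types under which this rule behaves as follows. Sincere voting elects $a$ with probability $1-o(1)$. For all large $n$, there is also an equilibrium in which each voter lies with probability at least $\frac1{20}-o(1)$ and $b$ wins with probability $1-o(1)$.*

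Both propositions are proved in Appendix E.

## References

[AB19] E. Azevedo and E. Budish. Strategy-proofness in the large. *Rev. Econ. Stud.* 86, 2019.

[AM92] D. Abreu and H. Matsushima. Virtual implementation in iteratively undominated strategies: complete information. *Econometrica* 60, 1992.

[AS91] D. Abreu and A. Sen. Virtual implementation in Nash equilibrium. *Econometrica* 59, 1991.

[BP11] E. Birrell and R. Pass. Approximately strategy-proof voting. *IJCAI*, 2011.

[Gib73] A. Gibbard. Manipulation of voting schemes: a general result. *Econometrica* 41, 1973.

[Gib77] A. Gibbard. Manipulation of schemes that mix voting with chance. *Econometrica* 45, 1977.

[Gro86] M. Gromov. *Partial Differential Relations*. Springer, 1986.

[Jac91] M. Jackson. Bayesian implementation. *Econometrica* 59, 1991.

[LLP15] S. Leung, E. Lui and R. Pass. Voting with coarse beliefs. *ITCS*, 2015; arXiv:1405.5827. Their impossibility theorem also appears in arXiv:1504.02514.

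[LW13] J.-F. Laslier and J. Weibull. An incentive-compatible Condorcet jury theorem. *Scand. J. Econ.* 115, 2013.

[Mas99] E. Maskin. Nash equilibrium and welfare optimality. *Rev. Econ. Stud.* 66, 1999.

[McL11] A. McLennan. Manipulation in elections with uncertain preferences. *J. Math. Econ.* 47, 2011.

[MW85] P. Milgrom and R. Weber. Distributional strategies for games with incomplete information. *Math. Oper. Res.* 10, 1985.

[MW93] R. Myerson and R. Weber. A theory of voting equilibria. *Amer. Polit. Sci. Rev.* 87, 1993.

[Nas54] J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.* 60, 1954.

[NP19] M. Núñez and M. Pivato. Truth-revealing voting rules for large populations. *Games Econ. Behav.* 113, 2019.

[OP17] M. Ollár and A. Penta. Full implementation and belief restrictions. *Amer. Econ. Rev.* 107, 2017.

[Sat75] M. Satterthwaite. Strategy-proofness and Arrow's conditions. *J. Econ. Theory* 10, 1975.

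[SV05] R. Serrano and R. Vohra. A characterization of virtual Bayesian implementation. *Games Econ. Behav.* 50, 2005.

[VC71] V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 1971.

[Whi26] M. Whitmeyer. Principal revelations of the revelation principle. arXiv:2611.30612, 2026.

[Whi35] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.

## Appendix A: Proofs of Lemma 7 and the Corollaries

**Proof of Lemma 7.** For part 1, let $1\le q\le K$. We have $q\theta=\frac q2+\frac q{4K}$ with $0<\frac q{4K}\le\frac14$, so $q\theta$ is at distance at least $\frac q{4K}$ from every integer. Hence, for all integers $i,j$,
$$\Big|\frac iq-\frac{j+\theta}K\Big|=\frac{|iK-qj-q\theta|}{qK}\ge\frac1{4K^2}=8\omega.$$

For part 2, the points of $[0,1]$ within $4\omega$ of $Z$ have measure $O(1/K)$. Each coordinate of a uniform point of $\Delta$ has density at most $D-1$.

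For part 3, a coordinate violates clearness only if $\theta$ is within $\frac1{8K}$ of $K\phi(P)$ modulo 1. A union bound over $P$ finishes both parts. ∎

Corollary 9 is immediate from part 3.

**Proof of Corollary 8.** Apply Theorem 6 with $K=\lfloor n^{1/c}\rfloor$ and $\theta=\frac12+\frac1{4K}$. If $K<K_0$, simply run $f$. Let $p(x)=(K_0+4mx+1)^c$, so that $n\ge p(1/\alpha)$ implies $K\ge K_0+4m/\alpha$.

Each camp has probability at least $\alpha$, so the prior is contested. It is clear by Lemma 7. Every direction $s$ has a coordinate of absolute value at least $1/\sqrt m$. Thus the slab $\{|u\cdot s|\le K^{-4}\}$ has volume at most $2\sqrt mK^{-4}$ in the unit cube, and probability at most $K^{-3}/2$. So the prior is dispersed. Since $\alpha\ge1/K\ge e^{-\sqrt n}$, part 1 follows.

For part 2, apply Theorem 6 to the point masses at the realized types. By Hoeffding's inequality, with probability $1-e^{-\Omega(n/K^4)}$ their belief is within $4\omega$ of $\phi$. It is then clear and contested.

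Slabs in $\mathbb R^m$ have bounded VC dimension. By [VC71], their empirical probabilities are therefore all within $K^{-3}/2$ of the true ones, except with probability $n^{O(1)}e^{-\Omega(n/K^6)}$. This gives dispersion.

Finally, all $n$ types are $e^{-\sqrt n}$-coarse except with probability $O(ne^{-\sqrt n}/\alpha)$. As $c\ge32$, the total failure probability is $e^{-\Omega(\sqrt n)}$. ∎

## Appendix B: Proof of Lemma 10

Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $[-\frac34,\frac34]$, with $\sum_{j\in\mathbb Z}\chi(t-j)=1$. Number the $N=2^D$ cosets of $2\mathbb Z^D$ in $\mathbb Z^D$ by $k=0,\dots,N-1$, and put
$$\chi_k(x)=\sum_{z\text{ in coset }k}\ \prod_{j=1}^D\chi(x_j-z_j).$$
Then $\sum_k\chi_k=1$. Each $\chi_k$ is supported in a union of closed cubes of side $\frac32$ at mutual distance at least $\frac12$, which we call the $k$-cubes.

Also fix a smooth nondecreasing staircase $\rho$ with $\rho(0)=0$ and $\rho(t+1)=\rho(t)+1$, whose derivative is supported in $[0,\frac1{2N}]+\mathbb Z$. Note that $|\rho(t)-t|\le1$.

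**One coordinate at a time.** For a large constant $c_0=c_0(D)$, define scales by
$$r_1=\frac\eta3,\qquad \tau_i=\frac{\eta r_i}{c_0},\qquad g_i=\frac{\tau_i}{2N},\qquad r_{i+1}=\frac{g_i}{20},$$
and let $g=g_D$. All these scales are at least $\eta^{O(1)}$. Define the $i$-th coordinate of $h$ by
$$h_i(x)=\sum_k\chi_k(x/r_i)\;\tau_i\,\rho\Big(\frac{x_i}{\tau_i}-\frac kN\Big).$$
Each term $\tau_i\rho(\cdot)$ is within $2\tau_i$ of $x_i$, so $|h_i(x)-x_i|\le\eta$. The first and second partial derivatives are $O(1/\tau_i)$. This proves property 1.

Since $\sum_k\partial_j\chi_k=0$, we have
$$\partial_jh_i(x)=\sum_k\frac{(\partial_j\chi_k)(x/r_i)}{r_i}\Big[\tau_i\rho\Big(\frac{x_i}{\tau_i}-\frac kN\Big)-x_i\Big]+\mathbf 1_{j=i}\sum_k\chi_k(x/r_i)\,\rho'\Big(\frac{x_i}{\tau_i}-\frac kN\Big).$$
The first sum is $O(\tau_i/r_i)$, so it is at most $\eta$ in absolute value if $c_0$ is large. The second sum vanishes outside the *level-$i$ boxes*
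$$\Big\{x:\ x/r_i\in E,\quad \frac{x_i}{\tau_i}\in l+\frac kN+\Big[0,\frac1{2N}\Big]\Big\},$$
where $E$ is a $k$-cube and $l\in\mathbb Z$.

These boxes have diameter at most $\frac32r_i$. Two boxes with different $(k,l)$ are at least $g_i$ apart in coordinate $i$. Two with the same $(k,l)$ lie in different cubes, and so are at least $r_i/2\ge g_i$ apart.

**Grouping boxes into pieces.** We show by downward induction that the boxes of levels $i,\dots,D$ can be grouped into compact sets of diameter at most $3r_i$ and mutual distance at least $g$. For $i=D$, take the boxes themselves.

For $i<D$, merge each level-$i$ box with all existing groups at distance less than $g$ from it. There are finitely many such groups. No group is merged with two boxes, because $g\le r_{i+1}$ and therefore
$$2g+3r_{i+1}\le5r_{i+1}<g_i.$$
The resulting groups, including the unmerged ones, are thus still at least $g$ apart. Their diameters are at most $\frac32r_i+2(g+3r_{i+1})\le3r_i$.

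The groups for $i=1$ are the pieces. They satisfy property 2, and they contain all the boxes, which gives property 3. ∎

## Appendix C: Proofs for Section 3.2 and Theorem 6

**Proof of Lemma 11.** Let $Y_i=\frac1n\sum_{j\ne i}e_{P_j}$, where $P_j$ is the random ballot of voter $j$. These ballots are independent of one another and of $i$'s type. Then
$$w_{i,P}=\mathbb E\,V(Y_i)+\frac1n\int_0^1\mathbb E\,\partial_PV(Y_i+te_P/n)\,dt.$$
We have $|\mathbb EY_i-\psi|\le1/n$ and $\mathbb E\|Y_i-\mathbb EY_i\|_2^2\le1/n$. Hence $\mathbb E|Y_i+te_P/n-\psi|\le3/\sqrt n$.

The integral therefore equals $\partial_PV(\psi)+O(K^{c_2}/\sqrt n)$, and this error is $O(K^{-16})$ by the choice of $c$. Subtract the same identity for $Q$ and multiply by $nK$. ∎

In the next two proofs, call a type *regular* if it is $K^{-4}$-coarse. Apply dispersion to the directions that compare two candidates. It shows that the irregular types have $\bar\mu$-probability at most
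$$\zeta:=m^2K^{-3}\le\omega/2.$$

**Proof of Lemma 12.** Suppose that an equilibrium has ballot distribution $\psi\in X^+$. Write $A=A_X(\psi)$, $R=R_X$ and $Q^\pm=Q_X^\pm$. Let $s$ be the direction $\cos(\lambda\ell_X(\psi))s_1+\sin(\lambda\ell_X(\psi))s_2$. Since $M/(g\lambda)=K^{-15}$,
$$\partial_P\Theta(\psi)=A\,s\,(\mathbf 1_{P=Q^+}-\mathbf 1_{P=Q^-})+O(K^{-15}).\tag{4}$$

*Case 1: $A\le K^{-5}$.* Since $M\ge1$, the point $\psi$ is not in $X$. It is in no other piece either. By (1) and (4),
$$J_P(\psi)=B_P+O(K^{-5})\ \text{ for }P=Q^\pm,\qquad J_P(\psi)=B_P+O(K^{-15})\ \text{ otherwise.}$$
Now use Lemma 11 and (2) with $t=K^{-4}$.

- A regular type votes in her own camp, because $K^{-4}/2$ exceeds the error $O(K^{-5})$.
- A regular type whose camp does not contain $R$ votes sincerely, because $K^{-14}/m^2$ exceeds the error $O(K^{-15})$.

Consequently $|\psi(T_X)-\phi(T_X)|\le\zeta$, and $|\psi(P)-\phi(P)|\le\zeta$ for each $P$ outside the camp of $R$.

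If $\psi_X(T_X)\ge\frac1{2K}$, then by (3) the ballot $P_X$ is outside the camp of $R$. So $\phi(P_X)$ is within $\zeta+2\eta+2\omega<4\omega$ of $Z$, contradicting clearness. Otherwise,
$$\phi(T_X)\le\frac1{2K}+D\eta+\zeta<\frac1K,$$
contradicting the assumption that the prior is contested.

*Case 2: $A>K^{-5}$.* We claim that, for every voter $i$,
$$nK\,(w_{i,Q^\pm}-w_{i,R})=\pm A\,s+O(AK^{-5}).\tag{5}$$
The three ballots are in one camp, so $B_{Q^\pm}-B_R=O(K^{-10})=O(AK^{-5})$. The errors in (4) and in Lemma 11 are smaller still. It remains to bound $K|\partial_PW(\psi)|$. If $\psi\in X$, this is at most $MK^{-5}=AK^{-5}$. If $\psi\notin X$, it is $O(K^{-15})$ by (1). This proves (5).

By (5), any type with $|u\cdot s|>K^{-4}$ strictly prefers one of $Q^+,Q^-$ to $R$. The direction $s$ is the same for all voters, so dispersion gives $\psi(R)\le K^{-3}$. But (3) gives $\psi(R)\ge\frac1{DK}-2\eta>K^{-3}$, a contradiction. ∎

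**Proof of Theorem 6.** *Parts 1 and 2.* Let $\psi$ be the ballot distribution of an equilibrium. By Lemma 12 and (1), $J_P(\psi)=B_P+O(K^{-15})$ for all $P$. By Lemma 11 and (2), all regular types are sincere. Hence $|\psi-\phi|\le\zeta\le\omega/2$.

Consider the cube $H=\{x:|x-\phi|\le\omega\}$. All coordinates of its points are at least $3\omega$ from $Z$. Each point of a set $X^+$ has a coordinate within $2\omega+2\eta<3\omega$ of $Z$, so $\Theta=0$ on $H$. Moreover, for $x\in H$, the point $h(x)+\omega\xi$ is within $2\omega+\eta$ of $\phi$, and so awards the same seats as $\phi$. Thus, on $H$,
$$V(x)=\Big(1-\frac2K\Big)f(\mathrm{round}(\phi))+\frac1K\sum_Px(P)B_P+\frac1KU.\tag{6}$$

Take any strategy profile with $|\psi-\phi|\le\omega/2$. By Hoeffding's inequality, $|Y_i-\mathbb EY_i|\le\omega/4$ except with probability
$$\pi\le2De^{-n\omega^2/8}=e^{-\Omega(n^{3/4})}.$$
Outside that event, $Y_i+e_P/n\in H$ for every $P$. Together with (6), this proves part 2.

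By (2) and (6), an $e^{-\sqrt n}$-coarse type gains at least
$$(1-\pi)\,\frac{K^{-10}e^{-\sqrt n}}{m^2\,nK}-\pi>0$$
by casting her sincere ballot instead of any other. So all such types are sincere in equilibrium. The same inequality applies to the sincere profile, for which $\psi=\phi$. That profile is therefore an equilibrium when all types are $e^{-\sqrt n}$-coarse. This proves part 1.

*Part 3.* For $\psi\in\Delta$, the lottery $W(\psi)$ is an average of $\tilde f(x)$ over points with $|x-\psi|\le2\omega$. For such $x$ we have $|Kx(P)-K\psi(P)|<\frac14$.

Since $\theta\in[\frac14,\frac34]$, the number of seats of $P$ is nonnegative, is within 1 of $K\psi(P)$, and is zero if $\psi(P)=0$. The total is within $D$ of $K$. So $\psi'=\mathrm{round}(x)$ is defined and has the stated properties. A candidate dominated on the support of $\psi$ is dominated on the support of $\psi'$, which gives the last assertion. ∎

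## Appendix D: Proof of Theorem 13

We may assume $8\delta\le\frac1{4m}$, since otherwise the conclusion is trivial. Let $\Delta_\delta=\{\psi\in\Delta:\min_P\psi(P)\ge\delta\}$.

Let $w_P(\psi)$ be the distribution of the winner when one voter casts $P$ and the other ballots are i.i.d. from $\psi$. By anonymity, the derivative of $\bar v$ along $e_Q-e_P$ is $n(w_Q-w_P)$.

**Step 1: Few types want to lie, anywhere in $\Delta_\delta$.** Let $L_P$ be the set of types with sincere ballot $P$; it has volume $1/D$. Let $G_P(\psi)$ be the set of types for which $P$ maximizes $u\cdot w_P(\psi)$. Define
$$\sigma(\psi)=\min_P\operatorname{vol}(G_P(\psi)\cap L_P),\qquad \iota(\psi)=\sum_P\operatorname{vol}(G_P(\psi)\setminus L_P).$$
Each $G_P$ has a closed graph, so both functions are upper semicontinuous by Fatou's lemma. Every type has a best response, so $\sigma\ge\frac1D-\iota$.

Suppose that $\psi\in\Delta_\delta$ and $\sigma(\psi)\ge\frac1{2D}$. Draw $P\sim\psi$, and then draw $u$ uniformly from $G_P(\psi)$. The law of $u$ has density at most $2D$ and gives each ordering probability at least $\frac\delta{2D}$.

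Under this i.i.d. prior, the conditional law of $P$ given $u$ is a symmetric equilibrium with ballot distribution $\psi$. In it, a voter is insincere with probability at least $\delta\,\iota(\psi)$. So (a) gives $\iota(\psi)\le\delta^m<\frac1{2D}$. It follows that
$$\Big\{\psi\in\Delta_\delta:\sigma(\psi)\ge\tfrac1{2D}\Big\}=\Big\{\psi\in\Delta_\delta:\iota(\psi)<\tfrac1{2D}\Big\}.$$
The left side is closed in $\Delta_\delta$ and the right side is open.

To see that this set is nonempty, consider the uniform prior. By Hall's theorem, the ballot distributions of best responses to $\psi$ are the $\psi'\in\Delta$ with
$$\psi'(T)\le\operatorname{vol}\bigcup_{P\in T}G_P(\psi)\quad\text{for all }T\subseteq\mathcal P.$$
This correspondence has nonempty convex values and a closed graph, so Kakutani's theorem gives a symmetric equilibrium. By (a), its ballot distribution $\psi$ has both $\min_P\psi(P)$ and $\sigma(\psi)$ at least $\frac1D-\delta^{m+1}\ge\frac1{2D}$.

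Since $\Delta_\delta$ is connected, $\iota\le\delta^m$ on all of $\Delta_\delta$.

**Step 2: On $\Delta_\delta$, every $8\delta$-coarse type prefers sincerity.** Suppose that such a type $u$ has $u\cdot(w_Q-w_{P(u)})\ge0$ for some $Q\ne P(u)$. The same inequality holds for $u'=\frac12u+\frac14\mathbf 1$.

The cube of radius $\delta$ around $u'$ lies in $L_{P(u)}$, and at least half of it satisfies the inequality. Every type in that half has an insincere best response. Hence $\iota\ge\frac12(2\delta)^m>\delta^m$, a contradiction.

**Step 3: Swaps.** For $\pi\in\Delta$, let $\Gamma(\pi)=\bar v(\delta\mathbf 1+(1-D\delta)\pi)$. Write $\approx$ for equality up to $O(\delta+\epsilon)$. A *block* is any portion of the mass of one ballot in $\pi$. An *$\{x,y\}$-swap* exchanges two adjacent candidates $x,y$ throughout a block.

*An $\{x,y\}$-swap changes $\Gamma_z$ by $O(\delta)$ for each $z\notin\{x,y\}$.* Let the swap turn $P$ into $P'$, and let $\Lambda$ be the change in $\Gamma$. Take a type $u\in L_P$ in which $x$ and $y$ differ by $8\delta$ and all other gaps are at least $\frac1{2m}$. Let $u'\in L_{P'}$ be obtained by exchanging the utilities of $x$ and $y$.

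Integrating Step 2 along the swap gives $u\cdot\Lambda\le0\le u'\cdot\Lambda$. Hence $|u\cdot\Lambda|\le|(u-u')\cdot\Lambda|\le16\delta$. We can choose two such types $u$ that differ only at $z$, and there by $\frac1{4m}$. Subtracting gives $\Lambda_z=O(\delta)$.

*A swap of a different pair in a disjoint block changes the effect of an $\{x,y\}$-swap by $O(\delta)$.* By the previous statement, the mixed second difference of $\Gamma$ is $O(\delta)$ at every candidate not common to both pairs. At most one candidate is common to both, and the coordinates sum to zero.

**Step 4: Only first choices matter.** Consider an $\{x,y\}$-swap in a block whose first choice is $z\notin\{x,y\}$. Raise $z$ to the top in all the remaining mass. This takes $O(1)$ swaps, each involving $z$, so by Step 3 it changes the effect of the $\{x,y\}$-swap by $O(\delta)$. Afterwards everyone ranks $z$ first, and the effect is $O(\epsilon)$ by (b). So the original effect was $\approx0$.

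Any two distributions with the same first-choice shares are joined by $O(1)$ such swaps. Thus, up to $\approx$, $\Gamma(\pi)$ depends only on $\mathrm{top}(\pi)$.

First-choice mass can be moved from $y$ to $z$ by raising $z$ to second place and then making a $\{y,z\}$-swap. For $x\notin\{y,z\}$, this leaves $\Gamma_x$ approximately unchanged. Hence
$$\Gamma_x(\pi)\approx\gamma_x(\mathrm{top}_x(\pi))$$
for some functions $\gamma_x:[0,1]\to[0,1]$. By (b), $\gamma_x(0)\approx0$ and $\gamma_x(1)\approx1$.

**Step 5: Linearity.** For distinct $x,y,z$ and $s,t\ge0$ with $s+t\le1$,
$$\gamma_x(s)+\gamma_y(t)+\gamma_z(1-s-t)\approx1.$$
Comparing $(s,t)$ with $(s+t,0)$ gives $\gamma_x(s)+\gamma_y(t)\approx\gamma_x(s+t)$. Taking $s=0$ shows that $\gamma_y\approx\gamma_x$. Therefore $r(s)=\gamma_x(s)-s$ satisfies $r(s+t)\approx r(s)+r(t)$ and $r(1)\approx0$.

For $s\le\frac12$ we get $r(s)\approx\frac12r(2s)$, and for $s>\frac12$ we get $r(s)\approx-r(1-s)$. So
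$$\sup|r|\le\tfrac12\sup|r|+O(\delta+\epsilon),$$
and $\Gamma(\pi)\approx\mathrm{top}(\pi)$. Finally, every $\psi\in\Delta_\delta$ equals $\delta\mathbf 1+(1-D\delta)\pi$ for some $\pi\in\Delta$, and then $\mathrm{top}(\psi)\approx\mathrm{top}(\pi)$. ∎

## Appendix E: Proofs of Propositions 14 and 15

**Proof of Proposition 14.** The function $u\cdot\bar v$ is at least $0.9$ at $\psi_0$ and at most $0.1$ at distance $\frac1{2D}$ from it. So it has a local maximum $\psi^*$ with $|\psi^*-\psi_0|<\frac1{2D}$. Its derivatives along $\Delta$ vanish there. By the derivative formula in Appendix D, type $u$ is indifferent among all ballots when the others' ballots are i.i.d. from $\psi^*$.

Let every other type cast a best response to $\psi^*$. These types put mass at most $\frac1{2D}\le\psi^*(P)$ on each ballot $P$. Type $u$ can therefore randomize so that the total distribution is $\psi^*$, and this is an equilibrium. A voter is sincere with probability at most $\psi^*(P(u))+\frac1{2D}\le\frac2D\le\frac13$. ∎

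**Proof of Proposition 15.** Give the orderings $abc$, $bac$ and $cba$ probabilities $\frac8{20}$, $\frac7{20}$ and $\frac5{20}$. Given the ordering, let the type be uniform among the $\frac1{20}$-coarse types with that ordering. Sincere voting elects $a$ with probability $1-o(1)$.

For $cba$ types, the ratio $\frac{u(c)-u(b)}{u(b)-u(a)}$ has an atomless distribution whose support is an interval in $[\frac1{20},20]$. For $t\in[0,\frac14]$, let $r(t)$ be its $4t$-quantile, which is continuous in $t$. Consider the strategy in which $cba$ types with ratio below $r(t)$ cast $bca$, and everyone else is sincere. A voter then lies with probability $t$.

Let $N_a,N_b$ count first places, and put $T=\lfloor n^{1/2+\delta}\rfloor$. Whatever one voter does, except with probability $e^{-\Omega(n)}$, candidate $c$ is discarded at once and $b$ would win a runoff against $a$. So $b$ wins if $N_a-N_b\le T$, and $a$ wins otherwise.

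Every lie incurs a punishment of $\Omega(q/n)$, which outweighs $e^{-\Omega(n)}$. Hence $abc$ and $bac$ types are sincere in any best response. For the same reason, the best response of a $cba$ type is $cba$ or $bca$.

Let $\pi(t)$ be the probability that $N_a-N_b=T+1$ among the other voters. Switching from $cba$ to $bca$ lowers the winning probabilities of $a$ and $c$ by, respectively,
$$x(t)=(1-q)\pi(t)+O(e^{-\Omega(n)}),\qquad y(t)=\frac q{3n}+O(e^{-\Omega(n)})>0.$$
The gain from switching is $(u(b)-u(a))\,x(t)-(u(c)-u(b))\,y(t)$. So the strategy is an equilibrium if $x(t)=r(t)y(t)$.

Let $t_0=\frac1{20}-o(1)$ be the value at which $N_a-N_b$, among the other voters, has mean $T+1$. The local limit theorem gives $\pi(t_0)=\Omega(1/\sqrt n)$, while $\pi(\frac14)=e^{-\Omega(n)}$. By the intermediate value theorem, there is an equilibrium at some $t^*\in(t_0,\frac14)$.

At this equilibrium $\pi(t^*)=O(q/n)$. By the local limit theorem again, $(t^*-t_0)\sqrt n\to\infty$. Chebyshev's inequality now shows that $b$ wins with probability $1-o(1)$. ∎
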